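\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Equilibrium Criterion for\\ Time-Inconsistent Stochastic Linear-quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Zong characterized the open-loop equilibria of a time-inconsistent stochastic linear-quadratic game through a flow of forward-backward stochastic differential equations. We give a short proof of both directions of this criterion under the original assumptions: the state coefficient in the drift is deterministic, the other coefficient processes may be random, and the classical cost weights are nonnegative. The limit defining equilibrium is read as a lower limit. The proof uses one classical adjoint equation per player and no second-order adjoint equation. For a scalar state and deterministic coefficients, we also give a short proof of uniqueness when the Riccati system has a solution along which the inverse matrix occurring in it is bounded. Two examples show that the existence theorem stated by Zhou and Zong for this system is false. We prove a corrected version under additional size, nondegeneracy or sign conditions.
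\end{abstract}

\section{Introduction}

When a cost depends on the current state, or nonlinearly on a conditional expectation, a plan that is optimal today may be abandoned tomorrow. Since Strotz \cite{Str}, a standard response has been to look for a plan that nobody wants to change over a very short period. Continuous-time examples include non-exponential discounting \cite{EkL} and mean-variance investment \cite{BMZ}.

For stochastic linear-quadratic (LQ) control, Hu, Jin and Zhou \cite{HJZ} gave a sufficient condition for an open-loop equilibrium in terms of a flow of backward stochastic differential equations (BSDEs). They proved its necessity in \cite{HJZ2}. Zhou and Zong \cite{ZZ} carried this theory over to two players. Their main general theorem is the sufficient condition \cite[Theorem 3.4]{ZZ}, and \cite[Theorem 3.3]{ZZ} adds the converse.

These proofs follow Peng's maximum principle \cite{Peng}. They split the variation of the state into two processes of different orders, introduce a matrix-valued second-order adjoint BSDE, use it to compute the quadratic part of the cost variation, and invoke the positivity of its solution. The converse also uses a stochastic Lebesgue differentiation theorem \cite[Lemma 3.4]{HJZ2}. Wang \cite{Wang1,Wang2} treats deterministic matrix coefficients and indefinite weights. He starts from an exact expansion of the cost, and evaluates its quadratic part with a further BSDE and the second-order adjoint equation.

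Our proof never evaluates the quadratic part. The classical terms of the cost contribute a quantity between $0$ and $K\epsilon|v|^2$, where $\epsilon$ is the length of the perturbation and $v$ is its value. The lower bound gives sufficiency, and the upper bound gives necessity. The time-inconsistent terms depend on the perturbation only through the conditional mean of the terminal variation, which is explicit and of order $\epsilon$. Two applications of It\^o's product rule then replace the splitting, the second-order equation and its positivity. For the converse, one test direction and the $L^2$ convergence of moving averages replace the differentiation theorem.

Several ingredients have precedents. Discarding a nonnegative quadratic remainder is the classical sufficiency argument of convex LQ control, and Yong \cite{Yong} used a variational argument of this kind for equilibria with deterministic coefficients. The representation \eqref{flow.solved} below, and the use of continuity to pass to the diagonal, come from \cite{HJZ2}. Wang \cite{Wang2} treats the state-dependent term with a fundamental matrix, as we treat both time-inconsistent terms. Hamaguchi \cite[Lemma A.5]{Ham} handles the differentiation step by Lebesgue's theorem for Bochner integrals, and our averaging argument is an elementary variant of his. We assume none of these results.

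For a scalar state and deterministic coefficients, \cite{ZZ} contains two more results. We derive the uniqueness theorem \cite[Theorem 4.1]{ZZ} from uniqueness for an ordinary linear BSDE, making explicit a boundedness assumption that the original proof also needs. The existence theorem \cite[Theorem 4.5]{ZZ} cannot be proved as stated, because each of its two cases contains a game with no equilibrium. Our replacement assumes positive terminal weights and keeps the structural condition $B=\lambda D'C$, $\lambda\ge0$. With uniformly positive control weights, it needs either $\lambda\le1$ or a lower bound on the nonzero eigenvalues of $D'D$. With zero control weights, it needs uniform positivity of $D'D$ and sign conditions.

Section 2 describes the game, Section 3 proves the main theorem, and Section 4 treats deterministic coefficients.

\section{Problem setting}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. Let $L^2_\F$ be the space of progressively measurable processes with $\E\int|f_s|^2ds<\infty$, and $\mathcal S^2$ the space of continuous adapted processes with $\E\sup_s|f_s|^2<\infty$. A prime denotes transposition, and time arguments are often omitted.

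Player $i\in\{1,2\}$ chooses an $\R^l$-valued control $u_i\in L^2_\F$. The state starts from $x_0\in\R^n$ and obeys
\begin{equation}\label{state}
dX=(AX+B_1'u_1+B_2'u_2+b)\,ds+\sum_{j=1}^d(C^jX+D_1^ju_1+D_2^ju_2+\sigma^j)\,dW^j .
\end{equation}
Seen from time $t$ and state $x_t$, the cost of player $i$ is
\begin{align}
J_i(t,x_t;u_1,u_2)={}&\frac12\E_t\Big[\int_t^T\big(\ip{Q_iX}{X}+\ip{R_iu_i}{u_i}\big)ds+\ip{G_iX_T}{X_T}\Big]\nonumber\\
&-\frac12\ip{h_i\E_tX_T}{\E_tX_T}-\ip{\lambda_ix_t+\mu_i}{\E_tX_T}.\label{cost}
\end{align}
The assumptions are those of \cite{ZZ}. The matrix $A$ is bounded and deterministic. The matrices $B_i$, $C^j$, $D_i^j$, $Q_i$, $R_i$ are bounded and progressively measurable, and $b,\sigma^j\in L^2_\F$. The matrices $G_i,h_i,\lambda_i$ and the vectors $\mu_i$ are constant. Finally, $Q_i,R_i,G_i,h_i$ are symmetric and $Q_i,R_i,G_i\succeq0$.

Let $u^*=(u_1^*,u_2^*)$ have state $X^*$. Take $0\le t<t+\epsilon\le T$ and a square-integrable $\F_t$-measurable vector $v$ in $\R^l$. Write $\Delta_i(t,\epsilon,v)$ for the change in $J_i(t,X_t^*;u_1^*,u_2^*)$ when $u_i^*$ is replaced by $u_i^*+v\mathbf 1_{[t,t+\epsilon)}$ and the other control is kept.

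\begin{definition}\label{def}
The pair $u^*$ is an \emph{equilibrium} if, for $i=1,2$, every $t\in[0,T)$ and every such $v$,
\[
\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}\Delta_i(t,\epsilon,v)\ge0\quad\text{a.s.}
\]
\end{definition}

Since conditional expectations are defined up to null sets, $\epsilon$ tends to zero through an arbitrary fixed countable set.

\medskip
\noindent{\bf Remark.} The definition in \cite{ZZ} is written with $\lim$. We use $\liminf$, as in \cite{HJZ2}, and the two agree whenever the limit exists. Under the above assumptions it need not exist. Take $n=l=1$ and let all data vanish except $R_{1,s}=2+\sin\log s$. Then $u^*=0$ minimizes both costs and satisfies the criterion below, but $\epsilon^{-1}\Delta_1(0,\epsilon,1)=1+\frac14(\sin\log\epsilon-\cos\log\epsilon)$.
\medskip

Besides It\^o calculus, we use two textbook facts about linear equations with bounded coefficients and free terms in $L^2_\F$ \cite[Chapters 1 and 7]{YoZ}. First, such an SDE with square-integrable initial value has a unique solution $Y\in\mathcal S^2$. If $Y_t=0$ and the free terms in the drift and diffusion are $f$ and $g$, then Gronwall's inequality gives
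\begin{equation}\label{gronwall}
\E_t|Y_s|^2\le K\,\E_t\int_t^T(|f_r|^2+|g_r|^2)\,dr,\qquad t\le s\le T.
\end{equation}
Second, such a BSDE with square-integrable terminal value has a unique solution in $\mathcal S^2\times L^2_\F$. Throughout, $K$ denotes positive constants depending only on the data.

\section{Sufficient and necessary conditions}

Fix a pair $u^*$ with state $X^*$. The criterion of \cite{ZZ} involves, for each $t$, the following BSDE on $[t,T]$:
\begin{equation}\label{flow}
\left\{
\begin{aligned}
dp_i(s;t)&=-\Big[A'p_i(s;t)+\sum_j(C^j)'k_i^j(s;t)+Q_iX^*\Big]ds+\sum_jk_i^j(s;t)\,dW^j,\\
p_i(T;t)&=G_iX_T^*-\xi_{i,t},\qquad\text{where }\ \xi_{i,t}=h_i\E_tX_T^*+\lambda_iX_t^*+\mu_i .
\end{aligned}\right.
\end{equation}
It is stated in terms of
\[
\Lambda_i(s;t)=R_{i,s}u^*_{i,s}+B_{i,s}p_i(s;t)+\sum_j(D^j_{i,s})'k_i^j(s;t).
\]
Note that $\xi_i\in\mathcal S^2$, by Doob's inequality and the continuity of Brownian martingales.

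Let $(y_i,k_i)$ be the classical adjoint pair, which solves the equation in \eqref{flow} on $[0,T]$ with terminal value $G_iX_T^*$. Define the deterministic matrix $\Psi$ by $\dot\Psi=-\Psi A$, $\Psi_T=I$. Substitution shows that $(y_{i,s}-\Psi_s'\xi_{i,t},\,k_{i,s})$ is the solution of \eqref{flow}. Hence
\begin{equation}\label{flow.solved}
\Lambda_i(s;t)=\rho_{i,s}-B_{i,s}\Psi_s'\xi_{i,t},\qquad \rho_i=R_iu_i^*+B_iy_i+\sum_j(D_i^j)'k_i^j .
\end{equation}
As in \cite{HJZ2,ZZ}, this formula defines the diagonal $s\mapsto\Lambda_i(s;s)$, which belongs to $L^2_\F$.

\begin{proposition}\label{variation}
For $i=1,2$ and all $t,\epsilon,v$ as in Section 2,
\begin{equation}\label{expansion}
\Delta_i(t,\epsilon,v)=\E_t\int_t^{t+\epsilon}\ip{\Lambda_i(s;s)}{v}\,ds+q_\epsilon+r_\epsilon,
\end{equation}
where $0\le q_\epsilon\le K\epsilon|v|^2$, and $r_\epsilon/\epsilon\to0$ a.s.\ as $\epsilon\downarrow0$.
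\end{proposition}

\begin{proof}
Drop the index $i$ and put $w=v\mathbf 1_{[t,t+\epsilon)}$. The perturbed state is $X^*+Y$, where
\[
dY=(AY+B'w)\,ds+\sum_j(C^jY+D^jw)\,dW^j,\qquad Y_t=0 .
\]
By the product rule, $\Psi Y$ has drift $\Psi B'w$, and $\ip{y}{Y}$ has drift $\ip{\rho-Ru^*}{w}-\ip{QX^*}{Y}$. The stochastic integrands are sums of products of a process in $\mathcal S^2$ and one in $L^2_\F$, so their integrals are martingales. Thus
\begin{gather}
\E_tY_T=\E_t\int_t^{t+\epsilon}\Psi B'v\,ds,\label{mean}\\
\E_t\Big[\int_t^T\big(\ip{QX^*}{Y}+\ip{Ru^*}{w}\big)ds+\ip{GX_T^*}{Y_T}\Big]=\E_t\int_t^{t+\epsilon}\ip{\rho}{v}\,ds.\label{duality}
\end{gather}
Expanding the squares in \eqref{cost} and using \eqref{duality} gives the exact identity
\[
\Delta=\E_t\int_t^{t+\epsilon}\ip{\rho}{v}\,ds-\ip{\xi_t}{\E_tY_T}-\frac12\ip{h\E_tY_T}{\E_tY_T}+q_\epsilon,
\]
where
\[
q_\epsilon=\frac12\E_t\Big[\int_t^T\big(\ip{QY}{Y}+\ip{Rw}{w}\big)ds+\ip{GY_T}{Y_T}\Big].
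\]
Here $q_\epsilon\ge0$ because $Q,R,G\succeq0$, and $q_\epsilon\le K\epsilon|v|^2$ by \eqref{gronwall}. By \eqref{flow.solved} and \eqref{mean}, the identity is \eqref{expansion} with
\[
r_\epsilon=\E_t\int_t^{t+\epsilon}\ip{\xi_s-\xi_t}{\Psi_sB_s'v}\,ds-\frac12\ip{h\E_tY_T}{\E_tY_T}.
\]
Since \eqref{mean} gives $|\E_tY_T|\le K\epsilon|v|$, we have
\[
|r_\epsilon|/\epsilon\le K|v|\,\E_t\sup_{t\le s\le t+\epsilon}|\xi_s-\xi_t|+K\epsilon|v|^2 .
\]
As $\xi\in\mathcal S^2$, the right side decreases to $0$ a.s.\ by conditional dominated convergence.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorems 3.3 and 3.4]{ZZ}}]\label{main}
Under the assumptions of Section 2, the system \eqref{state}, \eqref{flow} is uniquely solvable for every control pair $u^*$ and every $t$. The pair is an equilibrium in the sense of Definition \ref{def} if and only if
\begin{equation}\label{criterion}
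\Lambda_i(s;s)=0\quad\text{a.s., for a.e. }s\in[0,T],\quad i=1,2.
\end{equation}
\end{theorem}

\begin{proof}
For given $u^*$, the system is a linear SDE followed by linear BSDEs, so it is uniquely solvable. If \eqref{criterion} holds, then \eqref{expansion} gives $\Delta_i/\epsilon\ge r_\epsilon/\epsilon\to0$ for every $t$ and $v$. So $u^*$ is an equilibrium.

Conversely, let $u^*$ be an equilibrium. Put $f_s=\Lambda_i(s;s)$, extended by zero beyond $T$, and $f^m_t=m\int_t^{t+1/m}f_s\,ds$. Moving averages are contractions of $L^2(0,T)$ and converge strongly to the identity. Dominated convergence therefore gives $\int_0^T\E|f_t^m-f_t|^2dt\to0$. Pass to a subsequence along which these integrals are summable. For a.e.\ $t$ we then have $\E|f_t|^2<\infty$ and
\[
\sum_m\E\big|\E_tf_t^m-f_t\big|^2\le\sum_m\E|f_t^m-f_t|^2<\infty,
\]
so $\E_tf_t^m\to f_t$ a.s. For such $t$, use \eqref{expansion} with $\epsilon=1/m$ and $v=-f_t/(2K)$, where $K$ is the constant in Proposition \ref{variation}. In the limit,
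\[
0\le\ip{f_t}{v}+K|v|^2=-|f_t|^2/(4K),
\]
and so $f_t=0$ a.s.
\end{proof}

\section{Existence and uniqueness for deterministic coefficients}

From now on $n=1$ and all coefficients are deterministic. Stack $u_1,u_2$ into $u\in\R^{2l}$ and $B_1,B_2$ into $B\in\R^{2l}$. Regard $C,\sigma$ as vectors in $\R^d$ and $D_i$ as a $d\times l$ matrix, and set $D=(D_1,D_2)$ and $R=\diag(R_1,R_2)$. Then
\[
dX=(AX+B'u+b)\,ds+(CX+Du+\sigma)'dW,\qquad \Psi_s=e^{\int_s^TA_r\,dr}.
\]
Put $\Gamma_i=\lambda_i\Psi$. For scalars $M_1,M_2$ write $M=\diag(M_1I_l,M_2I_l)$, and likewise for $N,\Gamma,\Phi$.

\subsection{The feedback strategy and its uniqueness}

The Riccati system \cite[(4.41)--(4.42)]{ZZ} is, for $i=1,2$,
\begin{equation}\label{riccati}
\left\{
\begin{aligned}
&\dot M_i+\big(2A+|C|^2+(B+D'C)'\alpha\big)M_i+Q_i=0,&&M_{i,T}=G_i,\\
&\dot N_i+(2A+B'\alpha)N_i=0,&&N_{i,T}=h_i,
\end{aligned}\right.
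\end{equation}
where
\begin{equation}\label{alpha}
S=R+MD'D,\qquad S\alpha=-(M-N-\Gamma)B-MD'C .
\end{equation}
By a \emph{solution} on $[t_0,T]$ we mean an absolutely continuous solution for which $S^{-1}$ exists and is bounded. Boundedness is automatic if $R$ and $D$ are continuous. The proof of \cite[Theorem 4.1]{ZZ} needs it as well, since it applies a theorem on equations with uniformly Lipschitz generator.

Given a solution, define $\Phi_1,\Phi_2$ and $\beta$ by
\begin{equation}\label{beta}
\left\{
\begin{aligned}
&\dot\Phi_i+A\Phi_i+(M_i-N_i)(B'\beta+b)+M_iC'(D\beta+\sigma)=0,\qquad\Phi_{i,T}=-\mu_i,\\
&S\beta+\Phi B+MD'\sigma=0 .
\end{aligned}\right.
\end{equation}
Eliminating $\beta$ leaves a linear ODE, so this system has a unique solution, and $\beta$ is square integrable. (It corrects a sign and the coupling between $\Phi_1$ and $\Phi_2$ in \cite[(4.44)]{ZZ}.)

\begin{theorem}\label{unique}
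Suppose that \eqref{riccati} has a solution on $[t_0,T]$, with $S^{-1}$ bounded. A pair $u$ with state $X$ satisfies \eqref{criterion} on $[t_0,T]$ if and only if $u=\alpha X+\beta$ a.e.\ on $[t_0,T]\times\Omega$. In particular, if $t_0=0$, this feedback defines the unique equilibrium.
\end{theorem}

We subtract the expected linear part from the adjoint process, as in \cite{HJZ2}, and work with processes of a single time variable, as in \cite{Wang1,Wang2}. No uniqueness theorem for flows is needed.

\begin{proof}
Let $(y_i,k_i)$ be the classical adjoint pair of $u$, and set
\[
w=u-\alpha X,\qquad a_i=y_i-M_iX,\qquad c_{i,s}=h_i\Psi_s\E_sX_T-N_{i,s}X_s,
\]
and $\kappa_i=k_i-M_i(CX+Du+\sigma)$. In the drifts of $a_i$ and $c_i$, the terms in $X$ cancel by \eqref{riccati}. For some $\chi_i\in L^2_\F$ we are left with
\begin{equation}\label{residual}
\left\{
\begin{aligned}
da_i&=-\big[Aa_i+C'\kappa_i+M_i(B'w+b)+M_iC'(Dw+\sigma)\big]ds+\kappa_i'dW,&a_{i,T}&=0,\\
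dc_i&=-\big[Ac_i+N_i(B'w+b)\big]ds+\chi_i'dW,&c_{i,T}&=0 .
\end{aligned}\right.
\end{equation}
Put $\phi_i=a_i-c_i-\mu_i\Psi$, so that $y_i-\Psi\xi_i=(M_i-N_i-\Gamma_i)X+\phi_i$. By \eqref{flow.solved} and \eqref{alpha}, condition \eqref{criterion} reads
\begin{equation}\label{w}
Sw+MD'\sigma+\begin{pmatrix}\phi_1B_1+D_1'\kappa_1\\ \phi_2B_2+D_2'\kappa_2\end{pmatrix}=0 .
\end{equation}
Now observe that a linear BSDE with deterministic data is solved by the corresponding ODE. By uniqueness, its martingale part vanishes.

If $w=\beta$, this observation applies to \eqref{residual} and gives $\kappa_i=\chi_i=0$. Then $\phi_i$ solves the first line of \eqref{beta}, so $\phi_i=\Phi_i$ and \eqref{w} holds.

Conversely, if \eqref{w} holds, use it to eliminate $w$ from \eqref{residual}. The result is a linear BSDE for $(a_1,a_2,c_1,c_2)$ with deterministic data and bounded coefficients, so again $\kappa_i=\chi_i=0$. Then $(\phi_1,\phi_2,w)$ solves \eqref{beta}, and $w=\beta$.

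Finally, let $t_0=0$. Since $\alpha$ is bounded and $\beta$ is square integrable, the feedback determines exactly one admissible pair. Theorem \ref{main} completes the proof.
\end{proof}

\subsection{Existence of an equilibrium}

Assume that $B=\lambda D'C$ for a constant $\lambda\ge0$. Theorem 4.5 of \cite{ZZ} asserts that \eqref{riccati} has a positive solution on $[0,T]$ if $G_1\ge h_1\ge1$ and one of the following holds:
\begin{align}
&R\succeq\delta I\ \text{ for some }\delta>0,&&\tfrac{|C|^2}{2l}D'D\succeq(1+\lambda)D'CC'D;\label{ZZ1}\\
&R\equiv0,&&|C|^2\ge(1+\lambda)C'D(D'D)^{-1}D'C.\label{ZZ2}
\end{align}
Examples \ref{ex.singular} and \ref{ex.standard} refute both cases. We first prove a replacement. A bound on the single scalar $C'D\alpha$ takes the place of the truncation method of \cite{HJZ,ZZ}.

When $D'D$ is invertible, let $\pi_1,\pi_2\in\R^l$ be the two blocks of $(D'D)^{-1}D'C$, and put $\theta_i=C'D_i\pi_i$.

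\begin{theorem}\label{exist}
Let $G_1,G_2>0$ and $B=\lambda D'C$ with $\lambda\ge0$. Suppose that, for some $\delta>0$, one of the following holds on $[0,T]$:
\begin{itemize}
\item[(i)] $R\succeq\delta I$, and either $\lambda\le1$ or every nonzero eigenvalue of $D'D$ is at least $\delta$;
\item[(ii)] $R\equiv0$, $D'D\succeq\delta I$, and $\theta_ih_i\ge0$, $\theta_i\lambda_i\ge0$ for $i=1,2$.
\end{itemize}
Then \eqref{riccati} has a unique solution on $[0,T]$. It satisfies $M_i>0$, and $N_i$ has the sign of $h_i$. The game has exactly one equilibrium.
\end{theorem}

Case (i) covers every constant $D$. It needs neither $G_i\ge h_i$ nor the second inequality in \eqref{ZZ1}.

\begin{proof}
For $M_1,M_2>0$ we have $S=M(M^{-1}R+D'D)$, and the second factor is symmetric and positive definite. On compact subsets of $\{M_1,M_2>0\}$, the inverse $S^{-1}$ is thus bounded and \eqref{riccati} is Lipschitz, uniformly in time. Consider the unique maximal solution in this region, backward from $T$. Set
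\[
z=C'D\alpha,\qquad Z_s=\int_s^Tz_r\,dr,\qquad m=\min(M_1,M_2).
\]
Then $N_i=h_i\nu$, where $\nu_T=1$, and \eqref{riccati} becomes
\begin{equation}\label{reduced}
\dot M_i+\big(2A+|C|^2+(1+\lambda)z\big)M_i+Q_i=0,\qquad \dot\nu+(2A+\lambda z)\nu=0 .
\end{equation}
As $Q_i\ge0$ and $G_i>0$, it follows that
\begin{equation}\label{growth}
0<\nu\le Ke^{\lambda Z},\qquad 1/m\le Ke^{-(1+\lambda)Z}.
\end{equation}
It suffices to bound $z$. Indeed, \eqref{reduced} then keeps the solution in a compact subset of the region, so it extends to $[0,T]$.

(i) Put $E_i=D_iR_i^{-1}D_i'\succeq0$ and $F=M_1E_1+M_2E_2$. Multiply the $i$-th block of the equation for $\alpha$ in \eqref{alpha} by $D_iR_i^{-1}$ and sum over $i$. The left side becomes $(I+F)D\alpha$, and we obtain
\begin{equation}\label{z1}
z=-(1+\lambda)\,C'(I+F)^{-1}FC+\lambda\sum_i(h_i\nu+\Gamma_i)\,C'(I+F)^{-1}E_iC .
\end{equation}
Both $(I+F)^{-1}$ and $(I+F)^{-1}F$ have operator norm at most $1$. Hence
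\[
|z|\le K(1+\nu g),\qquad\text{where }\ g=\max_i\|(I+F)^{-1}E_i\|\le K .
\]
By \eqref{growth}, this bounds $z$ wherever $Z\le0$.

Suppose that $Z\ge0$. From $E_i^2\preceq KF/m$ we get
\[
g^2\le (K/m)\,\|(I+F)^{-1}F(I+F)^{-1}\|\le K/m .
\]
So $\nu g\le Ke^{(\lambda-1)Z/2}$, which is bounded if $\lambda\le1$. Under the eigenvalue assumption we use instead $F\succeq mDD'/K$. The range of $D$ contains the ranges of $E_i$ and $F$, and on it $F\succeq(m\delta/K)I$. Thus $g\le K/m$ and $\nu g\le Ke^{-Z}\le K$.

(ii) Here \eqref{alpha} gives
\begin{equation}\label{z2}
z=\sum_i\theta_i\Big(\lambda\,\frac{h_i\nu+\lambda_i\Psi}{M_i}-(1+\lambda)\Big),
\end{equation}
and the $\theta_i$ are bounded. The sign conditions imply $z\ge-K$, so $Z$ is bounded below. By \eqref{growth}, $1/m$ and $\nu/m$ are bounded, and hence so is $z$.

The assertion about equilibria follows from Theorem \ref{unique}.
\end{proof}

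In both examples below, $l=1$, $d=3$, and $Q_i,\lambda_i,\mu_i,b,\sigma$ vanish. Both players satisfy $G_i\ge h_i\ge1$. We exhibit a solution on $(0,T]$ with $M_1=M_2=m$ that has no positive continuous extension to $0$. By local uniqueness, there is then no positive solution on $[0,T]$. Since $S$ is symmetric along these solutions, the same holds for the rearranged system \cite[(4.54)]{ZZ}.

\begin{example}[Zero control weights]\label{ex.singular}
Take $T=3$, $\lambda=1$, $A=0$, $R=0$, $G_1=G_2=h_1=3$, $h_2=1$, and
\[
C=(1,0,1)',\qquad D_1=(1,1,0)',\qquad D_2=(2,1,0)'.
\]
Then $(\pi_1,\pi_2)=(-1,1)$ and $(\theta_1,\theta_2)=(-1,2)$, so \eqref{ZZ2} holds with equality. Formula \eqref{z2} reads $z=-2-\nu/m$. Therefore \eqref{reduced} is solved on $(0,3]$ by
\[
\nu_s=\frac s3\,e^{2(s-3)},\qquad m_s=s\nu_s ,
\]
and both functions tend to $0$ as $s\downarrow0$.
\end{example}

\begin{example}[Positive control weights, any $\lambda>1$]\label{ex.standard}
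Take $T=1$ and $R=I$, and put $\gamma=2/(\lambda-1)$ and $L=6(1+\lambda)$. Let $G_1=G_2=G$, $h_2=1$ and $h_1=1+2\gamma\sqrt{2G}/\lambda$, with $G$ so large that $h_1\le G$. For $0<s\le1$ define
\[
\nu=s^{-\lambda\gamma}e^{L(1-s)},\qquad m=Gs^2\nu^2,\qquad \eta=(2m)^{-1/2}.
\]
Since $\lambda\gamma>2$, we have $m\ge G\nu\ge G$, and $\nu/m\to0$ as $s\downarrow0$. Let
\[
D_1=(1,\eta,0)',\qquad D_2=(1,-\eta,0)',\qquad C=(1,1,c)',
\]
with $c$ chosen below. Then $F=\diag(2m,1,0)$ and $\lambda\nu\eta(h_1-h_2)/2=\gamma/s$. So \eqref{z1} gives $z=\gamma/s+\zeta$, where
\[
\zeta=-(1+\lambda)\Big(\frac{2m}{1+2m}+\frac12\Big)
+\lambda\nu\Big(\frac{h_1(1+\eta)+h_2(1-\eta)}{1+2m}+\frac{h_1+h_2}{4m}\Big).
\]
This function does not depend on $c$, and $|\zeta|\le\frac32(1+\lambda)$. Define $A$ and $c>0$ by
\[
2A=L-\lambda\zeta,\qquad |C|^2=2+c^2=L-\zeta .
\]
All coefficients extend continuously to $[0,1]$. Condition \eqref{ZZ1} holds, because $|C|^2\ge4(1+\lambda)$ and $(C'Dx)^2\le2|Dx|^2$ for $x\in\R^2$. Finally,
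\[
2A+\lambda z=L+\frac{\lambda\gamma}{s}=-\frac{\dot\nu}{\nu},\qquad
2A+|C|^2+(1+\lambda)z=2L+\frac{(1+\lambda)\gamma}{s}=-\frac{\dot m}{m}.
\]
Thus $(m,\nu)$ solves \eqref{reduced} on $(0,1]$, and both functions tend to $\infty$ as $s\downarrow0$.
\end{example}

Neither game has an equilibrium when $x_0\ne0$. Suppose that one existed, and apply Theorems \ref{main} and \ref{unique} with arbitrary $t_0>0$. Here $\beta=0$, so $u=\alpha X$, and $\frac{d}{ds}\E X=(A+\lambda z)\E X$ on $(0,T]$. By \eqref{reduced}, $\nu_s\E X_s/\Psi_s$ is constant there. Since $\E X_s\to x_0\neq0$ as $s\downarrow0$ and $\nu>0$, this constant is nonzero, and $\nu$ has a finite nonzero limit at $0$. That is false in both examples. In particular, the threshold $\lambda\le1$ in Theorem \ref{exist}(i) cannot be raised for general bounded $D$.

\end{document}
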